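# A Short Convex Hull Proof for Planning with Start-Time Dependent Variable Costs

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main polyhedral theorem of Luedtke and Nemhauser (2009), which describes the convex hull of their lot-sizing formulation for a single activity with start-time dependent variable costs. The original proof passes through an extended formulation and uses total dual integrality and the max-flow min-cut theorem. Ours stays in the original variables and uses only the fact that a full-dimensional polyhedron is determined by its facets. Following a method of Lovász, we exhibit for each nonzero linear objective an inequality of the description that is tight at every optimal solution. This inequality can be read from the signs of the objective coefficients. We also give short proofs of the two other single-activity convex hull descriptions in that paper, for the bilinear formulation with nonnegative variable costs and for the extended formulation.

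*Subject classifications:* integer programming: theory; facilities/equipment planning: technology.

*Area of review:* Optimization.

## 1. Introduction

We study the single-activity sets that underlie the strategic planning model of Luedtke and Nemhauser (2009). An activity may be started at most once in a horizon of $T$ periods. From then on it can run at any level between $0$ and $M$ in each period, at a unit cost fixed by the period in which it started. The model comes from oil field development, where many such activities are linked by demand constraints and a strong formulation is needed for each of them.

The central polyhedral result of Luedtke and Nemhauser, their Theorem 2, is a complete linear description of the convex hull of a formulation with $3T$ variables. Their proof, the only one of which we are aware, has three stages. An extended formulation with $O(T^2)$ variables is first shown to be integral by total dual integrality. The max-flow min-cut theorem then lifts each solution of the proposed inequalities to that formulation. Finally, the lifted point is adjusted, decomposed, and mapped back.

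The sets in question are unions of polyhedra selected by binary variables. Balas (1998) gives extended formulations for such unions, and Vielma (2019) and Qu and Lee (2024) study descriptions that avoid copies of the continuous variables. The general work closest to the original proof is that of Kis and Horváth (2022), who characterize the facets when the convex hull has a suitable network representation. We use none of these results. Our method is the one Lovász (1979) applied to the matching polytope: show that the optimal solutions for any nonzero objective all lie on one of the proposed hyperplanes. The method is also familiar in lot sizing (e.g., van Hoesel et al. 1994, Pochet and Wolsey 2006).

Our contribution is the observation that, for this set, the right hyperplane can be found without solving the optimization problem or even comparing two objective coefficients. The nontrivial inequalities are indexed by two sets of periods, $S$ and $L$. Apart from cases settled by a simple bound, it suffices to let $S$ be the periods in which activity is rewarded and $L$ the periods in which paying for activity is penalized. Tightness then follows by lowering or raising variables to their bounds. This replaces all three stages of the original proof.

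Section 2 defines the set and recalls the method, and §3.1 proves the main theorem. In §§3.2 and 3.3 we treat the bilinear and extended formulations, neither of which is needed for the main theorem. We close with remarks in §4.

## 2. Problem Definition

Let $\mathcal T=\{1,\dots,T\}$ and $M\ge 0$. The variable $x_t$ is the activity level in period $t$, the binary variable $y_s$ indicates a start in period $s$, and $z_s$ is the amount paid for at the unit cost of period $s$. The set $F^{\mathrm{LS}}$ consists of all $(x,y,z)\in[0,M]^T\times\{0,1\}^T\times\mathbb R_+^T$ such that

$$\sum_{s\in\mathcal T}y_s\le 1, \tag{1}$$

$$z_s\le (T-s+1)My_s\quad\forall\, s\in\mathcal T, \tag{2}$$

$$\sum_{s=1}^t x_s\le\sum_{s=1}^t z_s\quad\forall\, t\in\mathcal T. \tag{3}$$

Write $e_k$ for the $k$th unit vector, and let $X_k=\{x\in[0,M]^T: x_t=0\ \forall\, t<k\}$. The only point of $F^{\mathrm{LS}}$ with $y=0$ is the origin. Every other point has $y=e_k$ for some $k$, called its *start period*. In that case (2) forces $z_s=0$ for $s\ne k$, and (3) forces $x_t=0$ for $t<k$. Hence the points with start period $k$ are exactly those satisfying

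$$y=e_k,\qquad z=z_ke_k,\qquad x\in X_k,\qquad \sum_{t\in\mathcal T}x_t\le z_k\le (T-k+1)M. \tag{4}$$

In particular, $F^{\mathrm{LS}}$ is a finite union of polytopes, so $\operatorname{conv}(F^{\mathrm{LS}})$ is a polytope.

We use the textbook fact that a full-dimensional polyhedron is described by any system of valid inequalities that includes a defining inequality for each facet (Nemhauser and Wolsey 1988, Chapter I.4). Lovász's method is the following consequence.

**Lemma 1.** *Let $F\subseteq\mathbb R^n$ be such that $\operatorname{conv}(F)$ is a full-dimensional polyhedron, and consider a system of linear inequalities valid for $F$. Suppose that for every nonzero linear objective attaining a maximum on $F$, some inequality of the system with a nonzero coefficient vector is tight at all maximizers. Then the system describes $\operatorname{conv}(F)$.*

**Proof.** Given a facet, take its outer normal as the objective. The facet is the convex hull of the maximizers in $F$. The inequality given by the hypothesis is therefore tight on the facet, and so defines it. □

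## 3. Mixed-Integer Linear Formulations

### 3.1. Formulation Based on Lot Sizing

We now prove the main result, Theorem 2 of Luedtke and Nemhauser (2009).

**Theorem 1.** *A point $(x,y,z)$ lies in $\operatorname{conv}(F^{\mathrm{LS}})$ if and only if it is nonnegative and satisfies (1), (2), and*

$$\sum_{t\in S}x_t\le\sum_{s\in L}z_s+M\sum_{t\in S}\ \sum_{s\in\{1,\dots,t\}\setminus L}y_s\qquad\forall\, S,L\subseteq\mathcal T. \tag{5}$$

**Proof.** Inequality (5) is tight at the origin. At a point of $F^{\mathrm{LS}}$ with start period $k$, it reads

$$\sum_{t\in S}x_t\le z_k\qquad\text{if }k\in L, \tag{6}$$

$$\sum_{t\in S,\ t\ge k}(M-x_t)\ge 0\qquad\text{if }k\notin L. \tag{7}$$

Both follow from (4), so the system is valid.

If $M=0$, both the system and the convex hull reduce to $x=z=0$, $y\ge0$, and (1). So let $M>0$. The convex hull is then full-dimensional, because it contains the origin and the points $(0,e_k,0)$, $(0,e_k,Me_k)$, and $(Me_k,e_k,Me_k)$ for all $k$. To apply Lemma 1, consider the maximizers over $F^{\mathrm{LS}}$ of a nonzero objective

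$$a^\top x-b^\top z+g^\top y.$$

*Case 1: $a$ or $b$ has a negative entry.* If $a_t<0$, every maximizer has $x_t=0$, since $x_t$ can always be lowered to zero. If $b_s<0$, every maximizer has $z_s=(T-s+1)My_s$, since $z_s$ can always be raised to this bound.

*Case 2: $a=b=0$.* Some $g_s$ is nonzero. If $g_s<0$, the origin is better than any point with start period $s$, so every maximizer has $y_s=0$. If $g_s>0$, no point with $y=0$ is optimal, so (1) is tight at every maximizer.

*Case 3: $a,b\ge0$, not both zero.* Take (5) with

$$S=\{t: a_t>0\},\qquad L=\{s: b_s>0\}.$$

Its coefficient vector is nonzero because $S\cup L\ne\emptyset$. It is tight at the origin, so consider a maximizer with start period $k$.

If $k\in L$, set $x_t$ to zero for all $t\notin S$ and lower $z_k$ to $\sum_{t\in S}x_t$. The new point satisfies (4). Because $a_t=0$ outside $S$, the objective gains $b_k(z_k-\sum_{t\in S}x_t)$. Since $b_k>0$, optimality implies that (6) was tight.

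If $k\notin L$, raise $x_t$ to $M$ for all $t\ge k$ and raise $z_k$ to $(T-k+1)M$. The new point satisfies (4). Because $b_k=0$, the objective gains $\sum_{t\in S,\,t\ge k}a_t(M-x_t)$. Since $a_t>0$ on $S$, optimality implies that (7) was tight.

In each case one inequality of the system is tight at all maximizers, and Lemma 1 completes the proof. □

The proof also explains the form of (5). Once the start period $k$ is fixed, $z_k$ is the only nonzero component of $z$. If $z_k$ is costly, an optimal solution pays only for rewarded activity. If it is free, an optimal solution performs as much rewarded activity as it can. Equality in (5) expresses these two alternatives as one linear equation.

### 3.2. Formulation Based on the Bilinear Model

The same method applies when $z$ is replaced by a single cost variable $\mu$. Given unit costs $c_1,\dots,c_T\ge0$, let $F^{\mathrm{BL}}$ consist of all $(\mu,x,y)\in\mathbb R\times[0,M]^T\times\{0,1\}^T$ satisfying (1) and

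$$x_t\le M\sum_{s=1}^t y_s\quad\forall\, t\in\mathcal T, \tag{8}$$

$$\mu\ge\sum_{s=1}^T c_sy_s\sum_{t=s}^T x_t. \tag{9}$$

Write $r^+=\max\{r,0\}$. The next result combines Theorems 3 and 4 of Luedtke and Nemhauser (2009). For sufficiency they refer to the thesis of Luedtke (2007), with which we have not compared the argument below.

**Theorem 2.** *For $c\ge0$, a point $(\mu,x,y)$ lies in $\operatorname{conv}(F^{\mathrm{BL}})$ if and only if it is nonnegative and satisfies (1), (8), and*

$$\mu\ge\sum_{t=1}^T c_{i_t}x_t-M\sum_{s=1}^T\sum_{t=s}^T(c_{i_t}-c_s)^+y_s \tag{10}$$

*for every choice of indices $i_t\in\{1,\dots,t\}$, $t\in\mathcal T$.*

**Proof.** By (9), $\mu\ge0$ on $F^{\mathrm{BL}}$. At a point with $y=0$ we have $x=0$, and the slack of (10) is $\mu$. At a point with $y=e_k$ we have $x\in X_k$, and the slack is

$$\Bigl(\mu-c_k\sum_{t=k}^Tx_t\Bigr)+\sum_{t=k}^T\Bigl[(c_{i_t}-c_k)^+(M-x_t)+(c_k-c_{i_t})^+x_t\Bigr]. \tag{11}$$

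Every term is nonnegative, so the system is valid.

If $M=0$, both sets reduce to $\mu\ge0$, $x=0$, $y\ge0$, and (1). So let $M>0$. The convex hull is the sum of a polytope and the ray in the direction of increasing $\mu$, and hence is a polyhedron. It is full-dimensional because it contains the origin, $(1,0,0)$, and the points $(0,0,e_k)$ and $(c_kM,Me_k,e_k)$ for all $k$. Consider a nonzero objective $a^\top x-\beta\mu+g^\top y$ that attains a maximum on $F^{\mathrm{BL}}$. Necessarily $\beta\ge0$.

Suppose that $\beta=0$, so that $\mu$ can be increased at no cost. If some $a_t<0$, then $x_t=0$ at every maximizer. If some $a_t>0$, then the $t$th inequality of (8) is tight at every maximizer. If $a=0$, Case 2 of the previous proof applies unchanged.

Otherwise, scale so that $\beta=1$. For each $t$, choose $i_t\in\{1,\dots,t\}$ so that $c_{i_t}$ is as close as possible to $a_t$. A maximizer with $y=0$ has $\mu=0$, so (10) is tight there. A maximizer with $y=e_k$ has $\mu=c_k\sum_{t\ge k}x_t$, and its $x$ maximizes $\sum_{t\ge k}(a_t-c_k)x_t$ over $X_k$.

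Fix $t\ge k$, so that $k$ was a candidate for $i_t$. If $c_{i_t}>c_k$, then $a_t>c_k$, since otherwise $c_k$ would be strictly closer to $a_t$. Hence $x_t=M$. Likewise, $c_{i_t}<c_k$ implies $a_t<c_k$ and $x_t=0$. Thus every term of (11) vanishes, and Lemma 1 applies. □

### 3.3. Extended Formulation

Although the preceding proofs do not use the extended formulation, we include its description for completeness. Let $F^E$ consist of all $(x,y,w)$ with $x\in[0,M]^T$ and $y\in\{0,1\}^T$ that satisfy (1) and

$$x_t\le\sum_{s=1}^t w_{st}\quad\forall\, t\in\mathcal T,\qquad 0\le w_{st}\le My_s\quad\forall\, 1\le s\le t\le T. \tag{12}$$

Let $P^E$ be the relaxation in which $y\in[0,1]^T$. Theorem 1 of Luedtke and Nemhauser (2009) follows from the usual scaling argument of disjunctive programming (Balas 1998), which we write out.

**Theorem 3.** $\operatorname{conv}(F^E)=P^E$.

**Proof.** The set $P^E$ is convex and contains $F^E$. Conversely, let $(x,y,w)\in P^E$, and choose $\theta_t\in[0,1]$ with $x_t=\theta_t\sum_{s\le t}w_{st}$. For each $k$ with $y_k>0$, define $(x^k,e_k,w^k)$ by

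$$w^k_{kt}=w_{kt}/y_k,\qquad x^k_t=\theta_tw^k_{kt}\qquad\forall\, t\ge k,$$

with all other entries of $x^k$ and $w^k$ zero. By (12), this point lies in $F^E$, and $w_{st}=0$ whenever $y_s=0$. Therefore

$$(x,y,w)=\sum_{k:\,y_k>0}y_k\,(x^k,e_k,w^k).$$

Giving the remaining weight $1-\sum_ky_k$ to the origin makes this a convex combination of points of $F^E$. □

## 4. Concluding Remarks

We have proved the three single-activity convex hull descriptions of Luedtke and Nemhauser (2009) without network flows or dual solutions. For the two compact formulations, the objective itself identifies the required inequality: through its signs in §3.1, and through the nearest available unit costs in §3.2.

The network in the original proof remains useful for computation, because it reduces separation of (5) to a minimum cut problem. It is not needed to show that these inequalities describe the convex hull.
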